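\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf
Between-Ride Routing over Many Rides: Near-Linear Planning and\\ Horizon-Free Learning on Road Networks with Bounded Detours
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Between-ride routing tells a vacant driver where to go in order to maximize the profit from the next ride. That ride also determines where the driver will be afterwards, and a driver who looks only a fixed number of rides ahead can earn an arbitrarily small fraction of the optimum. Accounting for all future rides gives a Markov decision problem, for which general-purpose methods need either superlinear time or resources that grow with an effective horizon. We show that road networks remove this obstacle. Assume that demand is stationary, that the driver may reposition with the app switched off, and that every road can be driven backwards, by a detour if necessary, in at most $\beta$ times its travel time. First, for polynomially bounded travel times, a policy with a fraction $1-\epsilon$ of the optimal long-run earning rate can be computed in time $\tilde O(\beta^2M/\epsilon^2)$, where $M$ is the size of the input. The same algorithm approximates the fluid program for a fleet. Second, such a policy can be learned from $O(\beta^2B\epsilon^{-2}\log(\beta m/\epsilon))$ trials of each of the driver's $m$ actions, provided that rewards and durations are at most $B$ times their means. The sample bound has no dependence, even in lower-order or logarithmic terms, on the diameter of the city, a mixing time, or the span of the value function.
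\end{abstract}

\section{INTRODUCTION}

Ride-hailing drivers spend much of each shift without a passenger, and their income depends on where they spend that time. Schneider, Kuan, Roozbehani and Dahleh \cite{schneider} formulated this decision as the between-ride routing problem. Requests arrive at given rates on the roads of a network, and the driver chooses a route that maximizes the expected profit from the next one. They showed that this problem can be solved exactly and quickly on the street map of a city. Label-setting methods for randomly terminated paths \cite{andrews} apply to problems of the same form.

The authors of \cite{schneider} note that a driver cares about more than the next ride, because some rides end in better places than others. They leave the problem over many rides open. It is easy to write down, and it has been studied as a Markov decision problem (MDP) and solved by value iteration \cite{yu}. The difficulty is that the speed of the single-ride algorithm appears to be lost. A ride ends at a random node, so the transitions are no longer deterministic, and the consequences of a decision can extend over arbitrarily many rides. The same long horizon suggests that destinations must be estimated very precisely, since small errors could accumulate from ride to ride.

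In this paper we show that neither difficulty arises if a small relative error is acceptable. The reason is that any trip can be undone by driving back. We assume that the driver can reposition offline, and that driving a road backwards takes at most $\beta$ times as long as driving it forwards. A two-way network with symmetric travel times has $\beta=1$. A one-way street contributes the ratio of the detour around the block to the street itself. With stationary demand and otherwise arbitrary request rates, fares and destinations, we prove two results.

\begin{enumerate}
\item \emph{Planning} (Theorem \ref{thm:plan}). If road travel times are polynomially bounded, a policy with a fraction $1-\epsilon$ of the optimal long-run earning rate can be computed in time $\tilde O(\beta^2M/\epsilon^2)$, where $M$ is the input size. For fixed $\beta$ and $\epsilon$, planning over all future rides thus takes only polylogarithmically longer than reading the input.
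\item \emph{Learning} (Theorem \ref{thm:learn}). If the reward and duration of each action are at most $B$ times their means, then $O(\beta^2B\epsilon^{-2}\log(\beta m/\epsilon))$ trials of each of the $m$ actions suffice to find such a policy with high probability. Up to the factor $\beta^2$ and the logarithm, this is what the usual concentration bound requires just to estimate the mean reward of each action. It may be far smaller than the number of possible destinations.
\end{enumerate}

General results on MDPs do not give these bounds. Interior point methods solve a discounted MDP with $n$ states and $m$ actions in time $\tilde O(mn+n^{2.5})$ \cite{brand}; see \cite{graur} for recent work on exact algorithms. Stochastic mirror descent solves average-reward MDPs in time that grows with the square of a mixing time \cite{jin}. The sample complexity of average-reward MDPs is $\tilde\Theta(H/\epsilon^2)$ per action, where $H$ is the span of the optimal relative value function \cite{wang,zurek}. Bounds in terms of the variance of the next state's value can improve on the worst case, but retain terms that depend on the horizon \cite{zanette}. In our setting $H$ is unbounded, even when $\beta=1$ and there are only two nodes.

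Research on fleets is largely based on a fluid program that balances occupied and empty trips \cite{braverman,banerjee}. When a vehicle cannot select passengers by destination, this program is not a minimum-cost flow problem. Our algorithm approximates it within the same near-linear time. We do not study competition among selfish drivers, for which see \cite{gao}.

Our proofs build on earlier ideas. The planning algorithm uses near-linear algorithms for undirected transshipment \cite{li,rozhon} as a subroutine. It follows the method of boosting a crude transshipment solver by a first-order method \cite{sherman,becker,zuzic}; the work \cite{becker} also allows boundedly asymmetric costs. The new point is that this method applies to actions with random outcomes, because the expected displacement of an action is bounded by a multiple of its duration. The learning proof uses the leave-one-out argument of \cite{agarwal}. That argument covers a range of values that grows with the horizon. We show that, after normalization, the leave-one-out value functions are totally ordered, which removes the horizon altogether.

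Section \ref{model} sets up the problem. Section \ref{results} states both theorems, develops the structure they share, and proves the learning theorem. Section \ref{sec:alg} gives the planning algorithm and its analysis. Section \ref{sec:impl} explains how the required data can be collected.

\section{Technical Model} \label{model}

The driver makes decisions at a finite set $N$ of $n\ge2$ nodes. There are $m$ actions, and action $a$ is available at one node $i(a)$. Each use of $a$ produces an independent copy of a random outcome $(F,\tau,Z)$. Here $F\ge0$ is the reward, $\tau>0$ is the duration, and $Z$ is the node of the next decision. We write $r_a$ and $t_a$ for the finite means of $F$ and $\tau$, and $P_a$ for the distribution of $Z$. For a function $h$ on $N$, we write $P_ah=\sum_jP_a(j)h(j)$. The input size $M$ is $m$ plus the total size of the supports of the $P_a$.

A policy may be randomized and may depend on the history. Its \emph{earning rate} from a given starting node is
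\begin{equation}\label{rate}
\liminf_{k\to\infty}\frac{\E[F_1+\dots+F_k]}{\E[\tau_1+\dots+\tau_k]},
\end{equation}
the usual ratio criterion for semi-Markov problems \cite{puterman}. Let $g^*$ be the supremum of \eqref{rate} over policies and starting nodes.

Nonnegative rewards allow for fuel costs. If fuel costs at most $c$ per unit time, take the reward to be the fare, minus the fuel cost, plus $c\tau$. This raises every earning rate by $c$. In terms of the optimal profit rate $g_0=g^*-c$, a guarantee of $(1-\epsilon)g^*$ then reads $g_0-\epsilon(g_0+c)$. A wage charged per unit time shifts all rates equally and does not affect the optimal policy.

\subsection{Road Network Model}

The nodes are joined by a connected road network whose arcs come in opposite pairs. Arc $(i,j)$ has a known travel time $T_{ij}>0$. For a one-way street, the opposite arc represents the shortest legal detour. We assume that, for a known $\beta\ge1$,
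\[
T_{ji}\le\beta\,T_{ij}\quad\text{for every arc }(i,j).
\]
Give each road the undirected length $\ell_{ij}=\max(T_{ij},T_{ji})$. Let $d$ be the resulting shortest-path metric and $D$ its diameter. We use two properties.

\begin{enumerate}
\item[(A1)] For every arc $(i,j)$ there is an \emph{offline move}: an action at $i$ with $Z=j$, $\tau=T_{ij}$ and a known nonnegative reward.
\item[(A2)] Every outcome of every action $a$ satisfies $d(i(a),Z)\le\beta\tau$.
\end{enumerate}

Property (A1) lets the driver switch off the app while repositioning. It is an addition to the model of \cite{schneider}, where the first request must be accepted and quitting is final. Property (A2) holds whenever actions are trips on the network that respect its travel times, since $\ell_{ij}\le\beta T_{ij}$.

The decisions in \cite{schneider} are actions of this kind. Suppos that requests arrive on arc $e=(i,j)$ at rate $Q_e>0$. Suppose that they have mean fare $R_e$, mean duration $L_e$ from acceptance to drop-off, and destination distribution $\Delta_e$. A driver who \emph{cruises} along $e$ is matched with probability $p_e=1-e^{-Q_eT_e}$. Ignoring fuel, the action has
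\begin{equation}\label{cruise}
\begin{gathered}
r_a=p_eR_e,\qquad t_a=p_e\,(Q_e^{-1}+L_e),\\
P_a=p_e\Delta_e+(1-p_e)\delta_j,
\end{gathered}
\end{equation}
where $\delta_j$ is the unit mass at $j$. Waiting at $i$ is cruising along a loop at $i$ of any fixed duration, repeated as often as desired. Our results hold for arbitrary actions that satisfy (A1) and (A2).

A bounded lookahead does not solve this problem. Take two nodes joined by a road without demand that takes time $D$ in either direction. At each node, requests arrive at rate $1$, last one time unit, and end where they began. The fare is $\zeta<1$ at the first node and $1$ at the second, so $g^*=1/2$. Consider a driver who maximizes fares minus a wage $w>0$ per unit time over the next $k$ rides. If $D>k/w$, this driver never leaves the first node and earns at most $\zeta g^*$. In this example $\beta=1$, and the optimal relative values of the two nodes differ by $D/2$.

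\section{Results} \label{results}

Let $z_a$ denote the share of time spent on action $a$. Define
\[
\rho_a=\frac{r_a}{t_a},\qquad b(z)=\sum_a\frac{z_a}{t_a}\,(P_a-\delta_{i(a)}).
\]
Thus $b(z)$ records, for each node, the rate of arrivals minus the rate of departures. Given capacities $\kappa_a\in(0,1]$, with $\kappa_a=1$ for offline moves, let
\[
\mathcal Z=\Big\{z:\ 0\le z_a\le\kappa_a,\ \sum_az_a=1\Big\}
\]
and
\begin{equation}\label{LP}
\OPT=\max\{\ip{\rho}{z}:\ z\in\mathcal Z,\ b(z)=0\}.
\end{equation}
Driving back and forth offline on one road is a feasible solution.

For a single driver, all capacities equal $1$. For a fleet of $\nu$ vehicles, let action $a$ carry a passenger of a type that arrives at rate $Q_a$, set $\kappa_a=\min(1,Q_at_a/\nu)$, and add an idle action at each node. Then \eqref{LP} is a fluid program of the type used in \cite{braverman}.

We count arithmetic operations and evaluations of the exponential function at unit cost. The notation $\tilde O$ hides factors polylogarithmic in $m$ and $\beta$.

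\begin{theorem}[Planning]\label{thm:plan}
Assume (A1) and (A2), and that the ratio of the largest to the smallest road length is at most polynomial in $n$. Given $\epsilon\in(0,1)$ and all $r_a,t_a,P_a,\kappa_a$, Algorithm \ref{alg} finds a feasible solution of \eqref{LP} with value at least $(1-\epsilon)\OPT$ in time $\tilde O(\beta^2M/\epsilon^2)$. For a single driver, it yields in the same time a stationary randomized policy that earns at least $(1-\epsilon)g^*$ from every starting node.
\end{theorem}

\begin{theorem}[Learning]\label{thm:learn}
Consider a single driver and assume (A1) and (A2). Suppose that every outcome of action $a$ satisfies $F\le B_ar_a$ and $\tau\le B_at_a$, where $B_a\ge1$. Let $\epsilon,\delta\in(0,1)$ and $\theta=\epsilon/7$. Suppose that for each action $a$ we are given
\begin{equation}\label{samples}
K_a\ \ge\ \frac{40\beta^2B_a}{\theta^2}\,\ln\frac{40\beta m}{\theta\delta}
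\end{equation}
independent outcomes, where $K_a$ is fixed in advance. By solving one linear program built from these samples and the road network, we obtain a deterministic stationary policy that, with probability at least $1-\delta$, earns at least $(1-\epsilon)g^*$ from every starting node.
\end{theorem}

Theorem \ref{thm:learn} places no restriction on the road lengths. Both proofs use the following standard test for earning rates.

\begin{proposition}\label{prop:test}
Let $h$ be a function on $N$, let $q>0$, and let $\gamma\in\mathbb R$. If every action used by a policy satisfies
\[
q\,r_a+P_ah-h(i(a))\le\gamma\,t_a,
\]
then the policy earns at most $\gamma/q$. If every action used satisfies the reverse inequality, then it earns at least $\gamma/q$.
\end{proposition}

\begin{proof}
Sum the inequality over the first $k$ actions and take expectations. The terms in $h$ telescope to a bounded quantity, while the expected elapsed time is at least $k\min_at_a$. Divide by that time and let $k\to\infty$.
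\end{proof}

The next proposition is also standard \cite{puterman}. We include the proof to account for the running time.

\begin{proposition}\label{prop:policy}
If all capacities equal $1$, then $\OPT=g^*$. From any feasible $z$ one can construct, in time $O(M)$, a stationary randomized policy that earns at least $\ip{\rho}{z}$ from every node.
\end{proposition}

\begin{proof}
The capacity constraints are redundant. By linear programming duality, some $h$ satisfies $r_a+P_ah-h(i(a))\le\OPT\cdot t_a$ for all $a$. Proposition \ref{prop:test} gives $g^*\le\OPT$.

Given a feasible $z$, put $y_a=z_a/t_a$ and $Y_i=\sum_{a:i(a)=i}y_a$. At a node with $Y_i>0$, choose action $a$ with probability $y_a/Y_i$. Because $b(z)=0$, this defines a Markov chain on $\{i:Y_i>0\}$ with the positive stationary measure $Y$. All its states are therefore recurrent, and its recurrent classes are the strongly connected components of its transition graph.

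In a class $C$, the policy earns $\sum r_ay_a/\sum t_ay_a$, where both sums run over the actions with $i(a)\in C$. The value $\ip{\rho}{z}$ is a weighted average of these rates. Select the best class. From every node outside it, move offline toward it along a breadth-first search tree. This takes finitely many moves and does not change the earning rate. All steps take linear time. Applying the construction to an optimal $z$ gives $g^*\ge\OPT$.
\end{proof}

Next we show how offline driving repairs an imbalance. A \emph{flow for $b$} is a nonnegative vector $x$ on the arcs whose outflow minus inflow at each node $j$ equals $b(j)$. Its \emph{cost} is $\ell(x)=\sum_e\ell_ex_e$.

\begin{proposition}\label{prop:repair}
Given $z\in\mathcal Z$ and a flow $x$ for $b(z)$, one can construct in time $O(m)$ a feasible solution of \eqref{LP} with value at least $\ip{\rho}{z}/(1+\ell(x))$. Moreover, $U=\max_{z\in\mathcal Z}\ip{\rho}{z}$ satisfies
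\begin{equation}\label{U}
\frac{U}{1+\beta}\le\OPT\le U .
\end{equation}
\end{proposition}

\begin{proof}
For each arc $e$, add $T_ex_e$ to the share of its offline move. This cancels $b(z)$ and does not decrease the objective. The shares now sum to a number between $1$ and $1+\ell(x)$. Divide by this sum. No other action has gained any share, and offline moves have capacity $1$, so the result is feasible.

The upper bound in \eqref{U} is immediate. For the lower bound, take $z$ attaining $U$. For each $a$ and $j$, send $z_aP_a(j)/t_a$ units from $j$ back to $i(a)$ along a shortest path. This is a flow for $b(z)$, and by (A2) its cost is at most $\beta\sum_az_a=\beta$.
\end{proof}

\subsection{Learning without a Horizon}

We now prove Theorem \ref{thm:learn}. Let $\hat r_a,\hat t_a,\hat P_a$ be the empirical versions of $r_a,t_a,P_a$. They are exact for offline moves. Put $\alpha=\theta/D$, and let $\hat h$ solve
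\begin{equation}\label{bellman}
\hat h(i)=\max_{a:\,i(a)=i}\ \frac{\hat r_a+\hat P_a\hat h}{1+\alpha\hat t_a},\qquad i\in N.
\end{equation}
This is the Bellman equation of a discounted MDP. Its right side is a monotone contraction, so the solution is unique and nonnegative, and it is given by a linear program. Our policy $\hat\pi$ chooses a maximizing action at each node.

If all $\hat r_a$ vanish, then $\hat h=0$. Otherwise $\hat h$ is positive at some node, and hence at every node, because the offline moves give
\[
\hat h(i)\ge\frac{\hat h(j)}{1+\alpha T_{ij}}\ge e^{-\alpha\ell_{ij}}\,\hat h(j)
\]
for each arc $(i,j)$. In that case, for all nodes $i$ and $j$,
\begin{equation}\label{loglip}
e^{-\alpha d(i,j)}\le\frac{\hat h(j)}{\hat h(i)}\le e^{\alpha d(i,j)}.
\end{equation}
Define
\[
\hat\psi_i(j)=\frac{\hat h(j)-\hat h(i)}{\alpha\,\hat h(i)} .
\]
Since $\alpha d(i,j)\le\theta\le1$, it follows from \eqref{loglip} that
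\begin{equation}\label{envelope}
|\hat\psi_i(j)|\le2\,d(i,j).
\end{equation}

By (A2) and \eqref{envelope}, the change in value caused by one action is controlled by its duration, however large the city is. This alone does not give concentration, because $\hat\psi_i$ depends on the samples. Taking a union bound over all functions that satisfy \eqref{envelope} could cost a factor of order $n$. The next proposition avoids that loss.

\begin{proposition}\label{prop:conc}
Under the hypotheses of Theorem \ref{thm:learn}, the following holds with probability at least $1-\delta$. For every action $a$,
\begin{equation}\label{good1}
|\hat r_a-r_a|\le\theta r_a,\qquad|\hat t_a-t_a|\le\theta t_a,
\end{equation}
and, if $\hat h$ is not identically zero,
\begin{equation}\label{good2}
|(\hat P_a-P_a)\,\hat\psi_{i(a)}|\le\theta t_a .
\end{equation}
\end{proposition}

\begin{proof}
Fix an action $a$ and write $i=i(a)$. For $v>0$, let $h^v$ be the unique function that has $h^v(i)=v$ and satisfies \eqref{bellman} at every other node. These functions depend only on the samples of actions at nodes other than $i$. Condition on those samples. The samples of $a$ retain their original distribution. By uniqueness, $\hat h=h^{v}$ for $v=\hat h(i)$ whenever $\hat h(i)>0$.

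\emph{Ordering.} Let $q\ge1$. Since the rewards are nonnegative, every action $a'$ at a node $j\ne i$ satisfies
\[
q\,h^v(j)\ge\frac{q\,\hat r_{a'}+\hat P_{a'}(qh^v)}{1+\alpha\hat t_{a'}}
\ge\frac{\hat r_{a'}+\hat P_{a'}(qh^v)}{1+\alpha\hat t_{a'}} .
\]
So $qh^v$ is a supersolution of the monotone contraction that defines $h^{qv}$, and $h^{qv}\le qh^v$. Hence $h^v(j)/v$ is nonincreasing in $v$ for every $j$.

Let $\psi^v(j)$ be the number $(h^v(j)/v-1)/\alpha$, clipped to the interval $[-2d(i,j),2d(i,j)]$. The functions $\psi^v$ are pointwise nonincreasing in $v$. By \eqref{envelope}, $\hat\psi_i$ is one of them whenever it is defined. It therefore suffices to bound $(\hat P_a-P_a)\psi^v$ for all $v$ simultaneously.

\emph{Bracketing.} By (A2), the means $P_a\psi^v$ lie in $[-2\beta t_a,2\beta t_a]$. Divide this range into at most $9\beta/\theta$ intervals of length at most $\theta t_a/2$, and group the values of $v$ by the interval that contains their mean. For each nonempty group, let $\psi^-$ and $\psi^+$ be the pointwise infimum and supremum of its functions. The family is totally ordered and $N$ is finite, so each of these is a limit of members of the group. Consequently $P_a\psi^+-P_a\psi^-\le\theta t_a/2$.

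Suppose that the empirical means of both $\psi^-$ and $\psi^+$ are within $\theta t_a/2$ of their true means. Then every member of the group satisfies
\[
\hat P_a\psi^v\le\hat P_a\psi^+\le P_a\psi^++\tfrac12\theta t_a\le P_a\psi^v+\theta t_a,
\]
and likewise $\hat P_a\psi^v\ge P_a\psi^v-\theta t_a$.

\emph{Concentration.} Bernstein's inequality states that if $|X|\le A$ and $\E X^2\le\sigma^2$, then the mean of $K$ independent copies of $X$ deviates from $\E X$ by more than $s$ with probability at most
\[
2\exp\Big(-\frac{Ks^2}{2\sigma^2+4As/3}\Big).
\]
For $X=\psi^\pm(Z)$ we have $|X|\le2\beta\tau$. We may take $A=2\beta B_at_a$, $\sigma^2=4\beta^2B_at_a^2$ and $s=\theta t_a/2$, which gives a failure probability of at most
\begin{equation}\label{tail}
2\exp\big(-K_a\theta^2/(40\beta^2B_a)\big).
\end{equation}
For $X=F$, take $A=B_ar_a$, $\sigma^2=B_ar_a^2$ and $s=\theta r_a$; the case $r_a=0$ is trivial. Treat $X=\tau$ in the same way. Both failure probabilities are at most \eqref{tail}.

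There are at most $18\beta/\theta+2\le20\beta/\theta$ events in all. By \eqref{samples}, their total probability is at most $\delta/m$. Remove the conditioning and sum over the actions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Assume the conclusions of Proposition \ref{prop:conc}. If $\hat h=0$, then all $\hat r_a$ vanish. By \eqref{good1} so do all $r_a$, and every policy is optimal.

Otherwise, put $g_i=\alpha\hat h(i)$ and $G=\max_ig_i$. By \eqref{loglip},
\[
e^{-\theta}G\le g_i\le G\quad\text{for all }i.
\]
For an action $a$ at node $i$, equation \eqref{bellman} gives
\begin{equation}\label{emp}
\hat r_a+\hat P_a\hat h-\hat h(i)\le g_i\,\hat t_a,
\end{equation}
with equality if $\hat\pi$ chooses $a$. Also, by \eqref{good2},
\[
|(\hat P_a-P_a)\hat h|=g_i\,|(\hat P_a-P_a)\hat\psi_i|\le\theta g_it_a .
\]
Combining these relations with \eqref{good1}, every action satisfies
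\[
(1-\theta)r_a+P_a\hat h-\hat h(i)\le(1+2\theta)\,G\,t_a,
\]
and every action chosen by $\hat\pi$ satisfies
\[
(1+\theta)r_a+P_a\hat h-\hat h(i)\ge(1-2\theta)\,e^{-\theta}G\,t_a .
\]
Let $g(\hat\pi)$ be the earning rate of $\hat\pi$ from any starting node. Proposition \ref{prop:test} gives
\begin{equation}\label{sandwich}
\frac{(1-2\theta)e^{-\theta}}{1+\theta}\,G\le g(\hat\pi)\le g^*\le\frac{1+2\theta}{1-\theta}\,G .
\end{equation}
Hence $g(\hat\pi)\ge(1-\theta)^3(1-2\theta)^2g^*\ge(1-7\theta)g^*$.
\end{proof}

\section{Route-Planning Algorithm} \label{sec:alg}

The planning algorithm does not propagate values from one ride to the next. It repeats three steps.

\begin{enumerate}
\item Choose time shares $z$, ignoring whether they balance.
\item Find a cheap flow of offline moves that balances them, together with a price for ending up at each node.
\item Charge each action for the expected change in price that it causes.
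\end{enumerate}

The second step is an undirected transshipment problem. We need its solution only within a factor of two.

\begin{fact}[Rozho\v n et al.\ \cite{rozhon}; see also Li \cite{li}]\label{fact}
Consider a connected undirected graph with $m'$ edges and polynomially bounded positive lengths $\ell$. Given a vector $b$ on its nodes with sum zero, one can compute deterministically, in time $\tilde O(m')$, a flow $x$ for $b$ and a function $\phi$ such that
\[
|\phi(i)-\phi(j)|\le\ell_{ij}\ \text{ on every edge},\qquad\ell(x)\le2\ip{\phi}{b}.
\]
\end{fact}

We call this procedure \textsc{Transship}.\footnote{The cited result gives any factor $1+\epsilon$ in time $\tilde O(m'/\epsilon^2)$. It is enough to have it for polynomially bounded integer demands. Scale so that $\|b\|_1=1$ and $\min\ell=1$, which makes the optimal cost at least $1/2$. Round $b$ to a sufficiently fine inverse-polynomial grid, keeping its sum zero. Solve within a factor $3/2$, and route the rounding error on a spanning tree.} Let $\Ent(z)=-\sum_az_a\ln z_a$, which lies in $[0,\ln m]$ on $\mathcal Z$. The number $U$ of Proposition \ref{prop:repair} is found by sorting the $\rho_a$ and filling the capacities greedily. If $U=0$, every feasible solution is optimal, so we assume $U>0$.

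\begin{algorithm}[H]
\caption{- Plan over all future rides.}\label{alg}
\begin{algorithmic}[1]
\small
\State $S\gets\lceil32\beta^2\epsilon^{-2}\ln m\rceil$
\For{$k=0,1,\dots,\lfloor\log_2(1+\beta)\rfloor$}
\State $\lambda\gets2^{-k}U$, \ $\eta\gets\epsilon/(8\lambda\beta^2)$, \ $\Xi\gets0$
\For{$s=1,\dots,S$}
\State $z^s\gets\arg\max_{z\in\mathcal Z}\ \ip{s\rho-2\lambda\Xi}{z}+\Ent(z)/\eta$\label{line:max}
\State $(x^s,\phi^s)\gets\textsc{Transship}(b(z^s))$
\State $\xi^s_a\gets\big(P_a\phi^s-\phi^s(i(a))\big)/t_a$ for every $a$
\State $\Xi\gets\Xi+\xi^s$
\EndFor
\State $\bar z\gets\frac1S\sum_sz^s$, \ $\bar x\gets\frac1S\sum_sx^s$
\State repair $\bar z$ with $\bar x$, as in Proposition \ref{prop:repair}
\EndFor
\State \Return the best repaired solution
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Correctness}

The inner loop is a regularized follow-the-leader method \cite{shalev}. Its convergence rate depends on the size of the charges $\xi^s_a$. The prices $\phi^s$ may vary by as much as the diameter $D$. However, $|\phi^s(i)-\phi^s(j)|\le d(i,j)$ for all nodes, so (A2) gives
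\begin{equation}\label{width}
|\xi^s_a|\le\frac{\E\,d(i(a),Z)}{t_a}\le\beta .
\end{equation}
This is why the number of iterations involves no horizon.

\begin{proposition}\label{prop:regret}
For each value of $\lambda$ in Algorithm \ref{alg}, the vector $\bar x$ is a flow for $b(\bar z)$, and
\[
\ip{\rho}{\bar z}-\lambda\,\ell(\bar x)\ge\OPT-\epsilon\lambda/2 .
\]
\end{proposition}

\begin{proof}
The first claim follows from linearity. For the second, put $c^s=\rho-2\lambda\xi^s$. The definitions give $\ip{\xi^s}{z}=\ip{\phi^s}{b(z)}$ for every $z$. If $z^*$ is optimal in \eqref{LP}, then $b(z^*)=0$, and so
\begin{equation}\label{star}
\ip{c^s}{z^*}=\OPT .
\end{equation}
At the iterate $z^s$, Fact \ref{fact} gives
\begin{equation}\label{iter}
\ip{c^s}{z^s}\le\ip{\rho}{z^s}-\lambda\,\ell(x^s).
\end{equation}

Define
\[
\Psi_s=\max_{z\in\mathcal Z}\Big\{\sum_{j\le s}\ip{c^j}{z}+\Ent(z)/\eta\Big\},
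\]
and let $\Phi_s$ be the objective in line \ref{line:max}. The expression in braces equals $\Phi_s(z)-2\lambda\ip{\xi^s}{z}$. Entropy is $1$-strongly concave in the $\ell_1$ norm on the simplex, and $z^s$ maximizes $\Phi_s$ over the convex set $\mathcal Z$. Therefore
\[
\Phi_s(z)\le\Phi_s(z^s)-\frac{\|z-z^s\|_1^2}{2\eta}\qquad(z\in\mathcal Z).
\]
By \eqref{width}, $|\ip{\xi^s}{z-z^s}|\le\beta\|z-z^s\|_1$. It follows that
\begin{align*}
\Psi_s&\le\Phi_s(z^s)-2\lambda\ip{\xi^s}{z^s}
+\max_{u\ge0}\Big(2\lambda\beta u-\frac{u^2}{2\eta}\Big)\\
&=\sum_{j\le s}\ip{c^j}{z^s}+\frac{\Ent(z^s)}{\eta}+2\eta\lambda^2\beta^2\\
&\le\Psi_{s-1}+\ip{c^s}{z^s}+2\eta\lambda^2\beta^2 .
\end{align*}

We have $\Psi_0\le(\ln m)/\eta$, and \eqref{star} gives $\Psi_S\ge S\cdot\OPT$. Sum over $s$, divide by $S$, and use \eqref{iter}:
\[
\ip{\rho}{\bar z}-\lambda\,\ell(\bar x)\ge\OPT-\frac{\ln m}{\eta S}-2\eta\lambda^2\beta^2 .
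\]
By the choice of $\eta$ and $S$, each of the two subtracted terms is at most $\epsilon\lambda/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plan}]
By \eqref{U}, some value of $\lambda$ tried by the algorithm satisfies $\OPT\le\lambda\le2\,\OPT$. For this value, Proposition \ref{prop:regret} gives
\begin{align*}
\ip{\rho}{\bar z}&\ge(1-\epsilon)\OPT+\OPT\cdot\ell(\bar x)\\
&\ge(1-\epsilon)\,\OPT\cdot(1+\ell(\bar x)).
\end{align*}
By Proposition \ref{prop:repair}, the repaired solution is exactly feasible and has value at least $(1-\epsilon)\OPT$. For a single driver, Proposition \ref{prop:policy} turns it into a policy.

It remains to bound the running time. The maximizer in line \ref{line:max} has the form $z_a=\min(\kappa_a,\omega\,w_a)$, where
\[
w_a=\exp\big(\eta(s\rho_a-2\lambda\Xi_a)\big)
\]
and $\omega$ makes the shares sum to one. Sorting the ratios $\kappa_a/w_a$ finds $\omega$ in time $O(m\log m)$. Computing $b(z^s)$ and $\xi^s$ takes time $O(M)$. The network has at most $m$ arcs by (A1), so \textsc{Transship} takes time $\tilde O(m)$. There are $O(\beta^2\epsilon^{-2}\log m\,\log(2+\beta))$ iterations in all.
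\end{proof}

Allowing an error is essential to this approach, because exact planning under (A1) and (A2) is as hard as solving the linear program of a general MDP. Take any MDP with unit durations and rewards in $[0,1]$. Let its linear program have value $g$ and an optimal dual solution $h$ of span $H$. Join every state to a new hub by roads of length $1/2$ and reward zero, so that (A1) and (A2) hold with $\beta=1$. Add a constant $J\ge H$ to every original reward.

The new optimum is exactly $J+g$. Indeed, the original optimal shares remain feasible and attain this value. Setting $h$ at the hub to the midpoint of its range gives a matching dual solution.

\section{Implementation} \label{sec:impl}

We report no numerical experiments. This section explains what the sample bound requires in practice.

\emph{Collecting the samples.} Theorem \ref{thm:learn} does not need a simulator. The driver can try an action, return offline to the node where it began, and try it again. By (A2), the return takes at most $\beta$ times as long as the action. Going once around a spanning tree of the network reaches every node. All samples can therefore be collected in expected time at most
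\[
(1+\beta)\sum_aK_at_a+2\sum_e\ell_e .
\]

\emph{Rare requests.} Consider the cruising action \eqref{cruise} on an arc with $Q_eT_e\le1$, ignoring fuel. Suppose that fares and ride durations on this arc are at most $B$ times their means. Then $t_a\ge p_e(T_e+L_e)$, so we may take $B_a=B/p_e$. The number of trials in \eqref{samples} is large when requests are rare. The expected number of \emph{rides} observed in those trials is only
\[
p_eK_a=O\Big(\frac{\beta^2B}{\epsilon^2}\log\frac{\beta m}{\epsilon\delta}\Big).
\]
These trials suffice even when the request rate, the fares, the durations and the destinations are all unknown.

\emph{Combining the theorems.} The empirical model also satisfies (A1) and (A2), and its size is $O(\sum_aK_a)$. Let $\hat g$ be its optimal earning rate. By \eqref{emp} and Proposition \ref{prop:test}, $e^{-\theta}G\le\hat g\le G$. On the event of Proposition \ref{prop:conc}, inequality \eqref{sandwich} then shows that each of $\hat g$ and $g^*$ is at least $1-\epsilon$ times the other.

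For polynomially bounded road lengths, Algorithm \ref{alg} applied to the samples thus estimates $g^*$ within a factor $1\pm O(\epsilon)$ in time $\tilde O(\beta^2\epsilon^{-2}\sum_aK_a)$. It never forms the true origin--destination matrix. This conclusion concerns the value only. The policy guarantee of Theorem \ref{thm:learn} is proved for the exact solution of \eqref{bellman}, and we do not claim it for the output of Algorithm \ref{alg} on the samples.

\section{Conclusion}

We have studied between-ride routing with the value of all later rides taken into account. When demand is stationary, offline repositioning is allowed and detours are bounded, the problem has no effective horizon at a fixed relative accuracy. Near-optimal plans for a driver, and near-optimal solutions of the fleet fluid program, can be computed in near-linear time for polynomially bounded travel times. A driver with bounded outcomes can learn a near-optimal policy from a number of trials per action that depends on the city only through its detour factor and the logarithm of its size.

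Two questions remain open. The first is whether one algorithm can produce a near-optimal policy with both the sample bound and the near-linear running time. The second concerns demand that varies over the day. Our proofs rely on the driver's ability to undo a trip, and elapsed time cannot be undone.

\end{document}
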